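# A Conservation Law for Weighted Cross-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how the two quantities behind target-aware weighted training (Chen et al., 2022), the task distance and the transfer exponent, constrain each other. We show that they obey an exact conservation law: the task distance is an integral of squared transfer moduli along the path of joint training. The law needs no smoothness or convexity of the model, and it singles out the exponent two. In joint training, this exponent holds automatically at almost every target weight. In pre-training, any smaller exponent that holds across the weights forces the task distance to be the same for all of them. More quantitatively, if the distance fluctuates by $\sigma$ over random balanced weights on $T$ tasks, then a source error $\varepsilon$ can cost order $\sigma\min\{1,T^{1/4}\sqrt\varepsilon\}$ on the target, and this is sharp. With $n$ samples per task, weighted training can therefore lose order $\sigma n^{-1/4}$ however many tasks are pooled. We also characterize the task distances compatible with each exponent. For two sources and exponent two, they are exactly the $[0,1]$-valued functions in the Sobolev space $H^1$.

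## 1 Introduction

A common way to learn a task with little data is to train a representation on a weighted combination of other tasks. Chen et al. (2022) proposed Target-Aware Weighted Training (TAWT) to learn the weights, and analyzed it through two quantities. The *task distance* is the target excess risk of the representation that is optimal for the weighted sources. The *transfer exponent* $\rho$ says that missing this optimum by $\varepsilon$ costs a further $O(\varepsilon^{1/\rho})$ on the target. Their guarantee is most attractive when reweighting shrinks the distance and $\rho=1$, the value known for models with a shared representation (Tripuraneni et al., 2020; Du et al., 2021).

In this paper, we ask whether these two things can happen together, and we show that they cannot. Under the hypothesis of their main theorem with any $\rho<2$, all admissible weights have the same task distance, so the guarantee for the learned weights is no better than the one for uniform weights.

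The reason is an exact identity between the task distance and transferability in joint training (Theorem 1). From it we derive a trade-off for pre-training that holds for every problem and every error level, with optimal dependence on the number of tasks (Theorem 2). The trade-off also affects the algorithm itself: it produces an $n^{-1/4}$ lower bound for weighted empirical risk minimization (Corollary 2). As a complement, we determine which functions of the weights can be task distances under a given exponent (Theorem 3).

We close this section with the most closely related work. Our modulus is a centered version of the weak modulus of Hanneke and Kpotufe (2024), who study a fixed source and target. Chen and Feng (2026) compute the weak modulus exactly at each target weight, for the hinge loss over all clipped scores. Our results relate the moduli at *different* weights, for arbitrary bounded losses and model classes. Mansour et al. (2021) show that the target risk is $1/2$-Hölder in the mixture weights under strong convexity, whereas Theorem 3 gives a necessary and sufficient condition under transferability alone.

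The closest square-root barrier is due to Bao and Takatsu (2025); see also Frongillo and Waggoner (2021). For a broad class of strictly proper losses, they show that the error of a probability vector cannot be bounded at an order better than the square root of the regret. The source risks of the weighted minimizer form a proper loss, so the settings are related. For bounded losses, Theorem 2 extends the barrier to any nonconstant function of the minimizer, without strict properness, and makes it non-asymptotic, average-case and sharp in the dimension. In optimization, Fornasier et al. (2024) show that the minimizers of a penalized objective share one penalty value for all but countably many weights. Theorem 1 quantifies the corresponding deviation of near-minimizers. Jiang et al. (2026) prove rigidity theorems of a different kind for bilevel problems, concerning the structure of the lower-level problem under everywhere-valid regularity conditions.

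## 2 Task Distance and Transfer Modulus

### 2.1 Preliminaries

We use the setting of Chen et al. (2022). There are a target distribution $\mathcal D_0$, source distributions $\mathcal D_1,\dots,\mathcal D_T$, a representation class $\Phi$, a class $\mathcal F$ of task-specific functions, and a loss $\ell$ with values in $[0,1]$. Write
$$\mathcal L_t^\star(\phi)=\min_{f\in\mathcal F}\mathbb E_{\mathcal D_t}\,\ell(f\circ\phi(X),Y),$$
and let $\phi_0^\star$ minimize $\mathcal L_0^\star$. All population quantities below depend only on the *risk set*
$$\mathcal R=\big\{\big(\mathcal L_0^\star(\phi)-\mathcal L_0^\star(\phi_0^\star),\,\mathcal L_1^\star(\phi),\dots,\mathcal L_T^\star(\phi)\big):\phi\in\Phi\big\}\subset[0,1]^{T+1}.$$
We assume throughout that $\mathcal R$ is closed, so that optima are attained.

Every closed $\mathcal R\subset[0,1]^{T+1}$ with $\min_{x\in\mathcal R}x_0=0$ is a risk set. To see this, regard each $x\in\mathcal R$ as the representation $t\mapsto x_t$ on the inputs $\{0,\dots,T\}$. Let $\mathcal D_t$ be the point mass at $(t,0)$, let $\mathcal F=\{\mathrm{id}\}$, and use the absolute loss.

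For a weight vector $\omega\in[0,\infty)^T$, put $\langle\omega,x\rangle=\sum_{t=1}^T\omega_tx_t$ and $E_\omega(x)=\langle\omega,x\rangle-\min_{x'\in\mathcal R}\langle\omega,x'\rangle$.

**Definition 1 (Distance, modulus and transfer constant).** For $\varepsilon\ge0$ and $\rho>0$, let
$$\begin{aligned}
\mathrm{dist}(\omega)&=\max\{x_0:x\in\mathcal R,\ E_\omega(x)=0\},\\
m_\omega(\varepsilon)&=\max\{x_0:x\in\mathcal R,\ E_\omega(x)\le\varepsilon\}-\mathrm{dist}(\omega),\\
C_\rho(\omega)&=\sup_{\varepsilon>0}\ m_\omega(\varepsilon)/\varepsilon^{1/\rho}.
\end{aligned}$$

The first quantity is the representation-based task distance of Chen et al. (2022). The last is the best constant in their transferability inequality, taken relative to the minimizer with the largest target risk. By compactness, both maxima are upper semicontinuous in $\omega$, and $m_\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

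Their main theorem concerns the balanced weights $\mathcal W_\beta=\{\omega\in\Delta^{T-1}:\omega_t\le\beta\omega_{t'}\ \forall t,t'\}$. It assumes that $\ell$ is $L_\ell$-Lipschitz, that each $f\in\mathcal F$ is $L_{\mathcal F}$-Lipschitz, and that $\Phi$ and $\mathcal F$ have polynomial uniform $L^2$ covering numbers with exponents $\nu_\Phi$ and $\nu_{\mathcal F}$. With $n$ samples per source and $n_0$ target samples, it bounds the target excess risk of sample-split TAWT by
$$\tilde O\Big(\sqrt{\nu_{\mathcal F}/n_0}+\varepsilon_n^{1/\rho}\Big)+\mathrm{dist}(\hat\omega),\qquad \varepsilon_n=\beta\sqrt{\frac{\nu_\Phi+T\nu_{\mathcal F}}{nT}},\tag{1}$$
where $\hat\omega\in\mathcal W_\beta$ is the learned weight.

The transferability hypothesis of that theorem implies $m_\omega(\varepsilon)\le C\varepsilon^{1/\rho}$ for all $\omega\in\mathcal W_\beta$ and all $\varepsilon$ up to a common radius $\varepsilon_0>0$. Since $m_\omega\le1$, it gives
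$$\sup_{\omega\in\mathcal W_\beta}C_\rho(\omega)\le\max\{C,\varepsilon_0^{-1/\rho}\}<\infty.\tag{2}$$
Under (2), closedness of $\mathcal R$ costs nothing. The inequality $x_0\le\mathrm{dist}(\omega)+C_\rho(\omega)E_\omega(x)^{1/\rho}$ passes to the closure, so taking the closure changes neither $\mathrm{dist}$ nor $C_\rho$ on $\mathcal W_\beta$.

### 2.2 The Geometry of Joint Training

Fix $\omega\in\Delta^{T-1}$. Joint training gives the target a relative weight $\lambda\ge0$ and minimizes $\langle\omega,x\rangle+\lambda x_0$. Define $E_\lambda$, $\mathrm{dist}(\lambda)$, $m_\lambda$ and $C_\rho(\lambda)$ as above with this objective. The case $\lambda=0$ is pre-training.

Let $\bar m_\lambda$ be the modulus obtained when $\mathcal R$ is replaced by its convex hull. This replacement changes neither the optimal value nor the distance. Thus $\bar m_\lambda(\varepsilon)$ is the worst *expected* target cost of a random representation whose *expected* error in the training objective is at most $\varepsilon$. By Jensen's inequality, $m_\lambda$ and $\bar m_\lambda$ have the same transfer constants for $\rho\ge1$.

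The following picture explains what to expect. Plot the lower boundary of the convexified risk set, with $x_0$ horizontal and $\langle\omega,x\rangle$ vertical, and raise a copy of this curve by $\varepsilon$. At $x_0=\mathrm{dist}(\lambda)$, the raised curve has a tangent of slope $-\lambda$. Followed to the right, the tangent stays above the original curve for a horizontal length $\bar m_\lambda(\varepsilon)$. Changing the slope by $d\lambda$ makes this segment sweep an area $\frac12\bar m_\lambda(\varepsilon)^2d\lambda$. Together, the segments fill a strip of height $\varepsilon$ whose width is the task distance, plus one end piece.

This is the picture behind Mamikon's sweeping-tangent theorem (Apostol and Mnatsakanian, 2012). Our proofs, which appear in Appx. A, do not rely on it.

## 3 Theoretical Results

### 3.1 A Conservation Law for Joint Training

**Theorem 1 (Conservation law).** *Fix any problem and any source weights $\omega\in\Delta^{T-1}$.*

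*(a) For every $\varepsilon>0$ and $\lambda_0\ge0$,*
$$\frac12\int_{\lambda_0}^\infty\bar m_\lambda(\varepsilon)^2\,d\lambda=\varepsilon\,\mathrm{dist}(\lambda_0)+\int_0^\varepsilon\bar m_{\lambda_0}(u)\,du.\tag{3}$$
*In particular, the pre-training distance is*
$$\mathrm{dist}(\omega)=\lim_{\varepsilon\downarrow0}\frac1{2\varepsilon}\int_0^\infty\bar m_\lambda(\varepsilon)^2\,d\lambda.$$

*(b) For every $c>0$, the set $\{\lambda\ge0:C_2(\lambda)>c\}$ has Lebesgue measure at most $2/c^2$. The constant $2$ is optimal.*

Part (a) says that the task distance is determined by the transfer moduli. Where the quantities are smooth, differentiating (3) gives a forced inviscid Burgers equation, $\partial_\lambda\bar m+\bar m\,\partial_\varepsilon\bar m=-\partial_\lambda\mathrm{dist}$.

Part (b) says that in joint training, transferability with exponent two need not be assumed. It is a sharp quantitative instance of the known principle that linear perturbations generically produce quadratic growth (see, e.g., Drusvyatskiy and Lewis, 2011).

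### 3.2 The Price of Reweighting in Pre-Training

In pre-training the target does not enter the objective, and the identity becomes an inequality. To describe typical weights, let $\beta>1$ and let $\pi_\beta$ be the law of $w/\|w\|_1$ for $w$ uniform on $[1,\beta]^T$. This law is supported in $\mathcal W_\beta$. We measure how much the weights matter by
$$\sigma=\mathbb E_{\omega\sim\pi_\beta}\big|\mathrm{dist}(\omega)-\mathrm{median}(\mathrm{dist})\big|.$$

**Theorem 2 (Trade-off between distance and transferability).** *Fix any problem and any $\varepsilon>0$.*

*(a) For $\omega,\omega'\in[0,\infty)^T$ and $\omega_s=(1-s)\omega+s\omega'$,*
$$\mathrm{dist}(\omega)-\mathrm{dist}(\omega')\le m_{\omega'}(\varepsilon)+\Big(\frac{2\|\omega-\omega'\|_1}{\varepsilon}\int_0^1m_{\omega_s}(\varepsilon)^2\,ds\Big)^{1/2}.\tag{4}$$

*(b) For every $\beta>1$,*
$$\big(\mathbb E_{\omega\sim\pi_\beta}\,m_\omega(\varepsilon)^2\big)^{1/2}\ge\frac\sigma2\min\Big\{1,\ T^{1/4}\sqrt{\frac{\varepsilon}{\beta-1}}\Big\}.\tag{5}$$
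*For each $T\ge2$ and $\beta\in(1,2]$, there is a problem with $\sigma\ge1/400$ for which (5) is tight up to an absolute constant for all $\varepsilon$.*

Our first consequence answers the question in the introduction.

**Corollary 1 (Rigidity below exponent two).** *Let $\mathcal W\subset\Delta^{T-1}$ be convex and let $0<\rho<2$.*

1. *If $\sup_{\mathcal W}C_\rho<\infty$, then $\mathrm{dist}$ is constant on $\mathcal W$.*
2. *If $C_\rho(\omega)^\rho$ is integrable under the uniform law on $\mathcal W$, then $\mathrm{dist}$ is constant almost everywhere on $\mathcal W$.*
3. *If $m_\omega(\varepsilon)\le\varepsilon/\nu+\eta$ for all $\omega\in\mathcal W$ and $\varepsilon>0$, where $\nu,\eta>0$, then $\sup_{\mathcal W}\mathrm{dist}-\inf_{\mathcal W}\mathrm{dist}\le2\eta+4\sqrt{\eta/\nu}$.*

By (2), the first statement applies whenever the theorem of Chen et al. (2022) is invoked with $\rho<2$. The last term of (1) is then the distance of the uniform weights. The second statement shows that allowing the constant to depend on the weights helps only if its $\rho$-th moment is infinite. The hypothesis of the third is the weighted analogue of approximate task diversity (Tripuraneni et al., 2020). Under it, any reduction in distance comes from the additive slack $\eta$.

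Now substitute $\varepsilon\asymp(nT)^{-1/2}$ in (5). The factor $T^{1/4}$ exactly cancels the gain from pooling $T$ tasks. The next result shows that this loss really occurs, for every configuration of population risks.

**Corollary 2 (An $n^{-1/4}$ lower bound).** *Take any problem that satisfies the Lipschitz and covering assumptions of Section 2.1, any $\beta>1$ and any $n\ge1$. There are a weight $\omega\in\mathcal W_\beta$ and a second problem with the following properties.*

- *Its representations are indexed by $\Phi$ and have risks $\frac14+\frac12\mathcal L_t^\star(\phi)$.*
- *It has the same covering exponent $\nu_\Phi$, the absolute loss, and $\mathcal F=\{\mathrm{id}\}$.*
- *With probability at least $3/32$, $\omega$-weighted empirical risk minimization on $n$ samples per source has target excess risk exceeding this problem's task distance by at least*
$$\frac\sigma4\min\Big\{1,\frac{n^{-1/4}}{\sqrt{5(\beta-1)}}\Big\},$$
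*where $\sigma$ refers to the original problem.*

### 3.3 Which Functions Are Task Distances?

Corollary 1 describes the possible task distances for $\rho<2$. We now treat all exponents. For $g:\mathcal W_\beta\to[0,1]$, let $C^*_\rho(g)$ be the infimum of $\sup_{\mathcal W_\beta}C_\rho$ over all problems with $\mathrm{dist}=g$ on $\mathcal W_\beta$, with $\inf\emptyset=\infty$.

**Definition 2 (Martingale variation).** Put $c(\omega',\omega)=(g(\omega')-g(\omega))_+^\rho$ if both points lie in $\mathcal W_\beta$, and $c(\omega',\omega)=0$ otherwise. Let
$$\mathcal M_\rho(g)=\sup\ \mathbb E\sum_{k<N}c(M_k,M_{k+1}),$$
where the supremum is over all $N$ and all martingales $M_0,\dots,M_N$ taking finitely many values in $\Delta^{T-1}$.

**Theorem 3 (Characterization of task distances).** *Let $\beta>1$ and $g:\mathcal W_\beta\to[0,1]$.*

*(a) For every $T\ge2$ and $\rho>0$,*
$$\mathcal M_\rho(g)\le C^*_\rho(g)^\rho\le\beta T\,\mathcal M_\rho(g).$$

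*(b) Let $T=2$, and identify $\omega=(1-s,s)\in\mathcal W_\beta$ with a point $s$ of an interval $J$. Then $C_2^*(g)<\infty$ if and only if $g$ is absolutely continuous with $g'\in L^2(J)$. In that case,*
$$\|g'\|_{L^2(J)}\le C_2^*(g)\le(2+\sqrt2)\,\|g'\|_{L^2(J)}.$$

A martingale in the simplex has $\mathbb E\sum_k\|M_{k+1}-M_k\|_2^2\le1$. Hence part (a) shows that every Lipschitz $g$ is a task distance with exponent two, for every $T$. The transition is abrupt: only constants occur below two, while at two the function that TAWT minimizes can have any number of local minima.

## 4 Examples

In this section, we illustrate the sharpness of our results. Each problem is specified by its risk set.

**The constant in Theorem 1(b).** Let $T=1$, $c_0\ge1$ and $\mathcal R=\{(z,(1-z)^2/c_0^2):z\in[0,1]\}$. For $0<\lambda<2/c_0^2$, the minimizer is $z_\lambda=1-\lambda c_0^2/2$ and $E_\lambda=(z-z_\lambda)^2/c_0^2$. So $C_2(\lambda)=c_0$ on an interval of length $2/c_0^2$. Letting $c\uparrow c_0$ shows that the constant $2$ cannot be lowered.

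**Two representations.** Let $\mathcal R=\{(1,0,1),(0,1,0)\}$ and $\omega=(1-s,s)$. For $s\le1/2$, we have $\mathrm{dist}=1$ and $C_\rho=0$. For $s>1/2$, we have $\mathrm{dist}=0$ and $C_\rho=(2s-1)^{-1/\rho}$. Thus $C_\rho^q$ is integrable for every $0<q<\rho$, and the power in Corollary 1(2) is optimal.

**Quadratic sources.** Let $\mathcal R=\{(\alpha z,z^2,(1-z)^2):z\in[0,1]\}$ with $0<\alpha\le1$. At $\omega=(1-s,s)$ we have $E_\omega=(z-s)^2$, so $\mathrm{dist}=\alpha s$ and $m_\omega(\varepsilon)\le\alpha\sqrt\varepsilon$. If $\alpha=2\sqrt{\eta/\nu}$, then $m_\omega(\varepsilon)\le\varepsilon/\nu+\eta$. The square-root term in Corollary 1(3) is therefore optimal up to a factor of two.

**Nonlinear weighting.** Keep the last risk set, but minimize $\max\{\omega_1x_1,\omega_2x_2\}$. The minimizer $z_\omega=\sqrt{\omega_2}/(\sqrt{\omega_1}+\sqrt{\omega_2})$ still varies with $\omega$. Yet the excess objective at $z>z_\omega$ is at least $2\omega_1z_\omega(z-z_\omega)$, so exponent one holds uniformly on $\mathcal W_\beta$. The barrier thus depends on how the source risks are combined. Wegel et al. (2026) study a modulus built on a related maximum over source risks.

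## 5 Discussion

In this paper, we showed that the ability of weights to move the target risk and the sensitivity of the target risk to training error are tied together. The relation is an identity in joint training and a sharp inequality in pre-training. In both cases the critical exponent is two, so exponent-one conditions from shared-representation models cannot be assumed across weights in problems where weighting changes the distance.

**Limitations and Future Work.** Our rigidity results concern the task distance. When it is constant, weights can still improve the transfer constant or the effective sample size. Corollary 2 concerns fixed weights and a noise distribution that depends on $n$; it is not a lower bound for all algorithms. Under additional low-noise conditions the source error can be of order $1/n$, and exponent two then gives $n^{-1/2}$. Finally, we do not know the optimal factor in Theorem 3(a), or a description as explicit as Theorem 3(b) for $T\ge3$.

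## A Omitted Proofs

We first fix some notation. Let $K\subset\mathbb R^{T+1}$ be compact and nonempty, let $y,a,b$ be linear functionals, and fix $\varepsilon>0$. For $s\in\mathbb R$, $u\ge0$ and $z\le\max_Ky$, define
$$V(s)=\min_K(b+sa),\qquad V_z(s)=\min_{K\cap\{y\ge z\}}(b+sa),$$
$$D_s(u)=\max_{K\cap\{b+sa\le V(s)+u\}}y,\qquad I(s)=\int_0^\varepsilon D_s(u)\,du.$$
The functions $V$ and $V_z$ are concave and $\max_K|a|$-Lipschitz. By Danskin's theorem, their right and left derivatives are the minimum and the maximum of $a$ over the corresponding minimizers. We write $V'$ and $V_z'$ for the right derivatives.

We will twice use the following consequence of the Paley–Zygmund inequality. If $S$ is a sum of independent scaled Rademacher or centered uniform variables, then $\mathbb ES^4\le3(\mathbb ES^2)^2$, and so
$$\mathbb P\big(|S|\ge\tfrac12(\mathbb ES^2)^{1/2}\big)\ge3/16.\tag{6}$$

### A.1 Proof of Theorem 1

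The proof rests on two lemmas, proved in Appx. A.1.1 and A.1.2.

**Lemma 1 (Flux formula).** *For $s_0<s_1$,*
$$I(s_0)-I(s_1)=\int_{s_0}^{s_1}\int_{D_s(0)}^{D_s(\varepsilon)}\big(V_z'(s)-V'(s)\big)\,dz\,ds.$$

**Lemma 2 (Quadratic flux).** *If $K$ is convex and $y=a$, then for $s_0<s_1$,*
$$I(s_0)-I(s_1)=\frac12\int_{s_0}^{s_1}\big(D_s(\varepsilon)-D_s(0)\big)^2\,ds.$$

**Part (a).** Apply Lemma 2 with $K=\mathrm{conv}\,\mathcal R$, $y=a=x_0$ and $b=\langle\omega,x\rangle$. Then $D_\lambda(u)=\mathrm{dist}(\lambda)+\bar m_\lambda(u)$, so $I(\lambda_0)$ is the right side of (3). Some point of $\mathcal R$ has $x_0=0$, so $V(\lambda)\le1$. Hence $0\le D_\lambda(u)\le(1+u)/\lambda$ for $\lambda>0$, and $I(\lambda)\to0$ as $\lambda\to\infty$. This proves (3). The limit formula follows because $\bar m_0(u)\to0$ as $u\downarrow0$, by compactness.

**Part (b).** Extend the definitions to all real $\lambda$. Then $\mathrm{dist}(\lambda)$ is the left derivative of $V$, so it is nonincreasing with values in $[0,1]$. We use F. Riesz's rising sun argument. Put
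$$\tau=c^2/2,\qquad G(\lambda)=\mathrm{dist}(\lambda)+\tau\lambda,\qquad G^*(\lambda)=\sup_{s\le\lambda}G(s),\qquad B=\{G<G^*\}.$$
Since $G(\lambda+h)\le G(\lambda)+\tau h$ for $h>0$, the function $G^*$ is nondecreasing and $\tau$-Lipschitz, and its right derivative vanishes on $B$. Also $G^*(\lambda)-\tau\lambda\in[0,1]$. Therefore
$$\tau|B|\le\int_{\mathbb R}\big(\tau-(G^*)'\big)\,d\lambda\le1.$$

Now let $\lambda\notin B$, so that $\mathrm{dist}(s)\le\mathrm{dist}(\lambda)+\tau(\lambda-s)$ for all $s\le\lambda$. Take $x\in\mathcal R$ with $\Delta=x_0-\mathrm{dist}(\lambda)>0$. For $h>0$,
$$0\le E_{\lambda-h}(x)=E_\lambda(x)-hx_0+\int_{\lambda-h}^\lambda\mathrm{dist}(s)\,ds\le E_\lambda(x)-h\Delta+\frac{\tau h^2}2.$$
The choice $h=\Delta/\tau$ gives $\Delta^2\le c^2E_\lambda(x)$. So $C_2(\lambda)\le c$ outside $B$, and $|B|\le2/c^2$. Optimality was shown in Section 4. ∎

#### A.1.1 Proof of Lemma 1

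Let $e_z=V_z-V\ge0$. By compactness, $D_s(u)\ge z$ holds exactly when $e_z(s)\le u$. Writing $y_-$ and $y_+$ for the minimum and maximum of $y$ on $K$, Fubini's theorem gives
$$I(s)=\varepsilon y_-+\int_{y_-}^{y_+}(\varepsilon-e_z(s))_+\,dz.$$
For fixed $z$, the function $e_z$ is Lipschitz. Its derivative therefore vanishes almost everywhere on the level sets $\{e_z=0\}$ and $\{e_z=\varepsilon\}$, and so
$$(\varepsilon-e_z(s_0))_+-(\varepsilon-e_z(s_1))_+=\int_{s_0}^{s_1}e_z'(s)\,\mathbf 1\{0<e_z(s)\le\varepsilon\}\,ds.$$
The condition in the indicator is equivalent to $D_s(0)<z\le D_s(\varepsilon)$. The integrand is bounded. It is jointly measurable because $e_z(s)$ is monotone in $z$ and continuous in $s$. Integrating over $z$ and exchanging the integrals proves the lemma. ∎

#### A.1.2 Proof of Lemma 2

Since $y=a$, the value $D_s(0)$ is the left derivative of $V$. It equals $V'(s)$ for all but countably many $s$.

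Let $z>D_s(0)$, so that $V_z(s)>V(s)$. Every minimizer defining $V_z(s)$ has $a=z$. Otherwise, a small step toward an unconstrained minimizer would stay in $K\cap\{a\ge z\}$ and strictly lower the objective. Hence $V_z'(s)=z$. For almost every $s$, the inner integral in Lemma 1 is thus
$$\int_{D_s(0)}^{D_s(\varepsilon)}(z-D_s(0))\,dz=\tfrac12\big(D_s(\varepsilon)-D_s(0)\big)^2.\qquad∎$$

### A.2 Proof of Theorem 2

**Part (a).** Put $b=\langle\omega,x\rangle$ and $a=\langle\omega'-\omega,x\rangle$. The function $V$ is the same for $\mathcal R$ and for its convex hull. Define
$$A_s(u)=\max\{a(x):x\in\mathrm{conv}\,\mathcal R,\ E_{\omega_s}(x)\le u\},\qquad h_s=A_s(\varepsilon)-A_s(0).$$
On $[0,1]^{T+1}$, the functional $a$ ranges over an interval of length $\|\omega-\omega'\|_1$. Lemma 2 therefore gives
$$\frac12\int_0^1h_s^2\,ds=\int_0^\varepsilon\big(A_0(u)-A_1(u)\big)\,du\le\varepsilon\|\omega-\omega'\|_1.\tag{7}$$

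Next apply Lemma 1 with $K=\mathcal R$ and $y=x_0$, so that $D_s(u)=\mathrm{dist}(\omega_s)+m_{\omega_s}(u)$. If $z\le D_s(\varepsilon)$, the minimizers defining $V_z(s)$ have $E_{\omega_s}\le\varepsilon$, and hence $V_z'(s)\le A_s(\varepsilon)$. Also $V'(s)=A_s(0)$ for almost every $s$. By Cauchy–Schwarz and (7),
$$I(0)-I(1)\le\int_0^1m_{\omega_s}(\varepsilon)\,h_s\,ds\le\Big(2\varepsilon\|\omega-\omega'\|_1\int_0^1m_{\omega_s}(\varepsilon)^2\,ds\Big)^{1/2}.$$
Finally, $I(0)\ge\varepsilon\,\mathrm{dist}(\omega)$ and $I(1)\le\varepsilon\,(\mathrm{dist}(\omega')+m_{\omega'}(\varepsilon))$. Dividing by $\varepsilon$ gives (4).

**Part (b).** We use two facts about the quadratic Wasserstein distance $\mathsf W_2$ on $\mathbb R^T$.

- (Talagrand, 1996) If $\Gamma$ is the standard Gaussian law, then $\mathsf W_2(P,\Gamma)^2\le2\,\mathrm{KL}(P\|\Gamma)$ for every law $P$.
- (McCann, 1997) If $(X_0,X_1)$ is the $\mathsf W_2$-optimal coupling of two compactly supported laws with densities at most $\theta$, then $X_s=(1-s)X_0+sX_1$ has density at most $\theta$ for every $s\in[0,1]$. This is the limit $p\to\infty$ of the displacement convexity of $f\mapsto\int f^p$.

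Let $\mu$ be uniform on $[1,\beta]^T$, let $\kappa=(\beta-1)/\sqrt T$, and let $R$ be the left side of (5). Rescaling the weights does not change $\mathrm{dist}$. Moreover, $\|w\|_1\ge T$ on the cube, so
$$m_w(T\varepsilon)=m_{w/\|w\|_1}\big(T\varepsilon/\|w\|_1\big)\le m_{w/\|w\|_1}(\varepsilon).\tag{8}$$

Split the cube into two sets of $\mu$-measure $1/2$, such that $\mathrm{dist}$ is at least its median on the first and at most its median on the second. Let $\mu_0,\mu_1$ be the two conditional laws, and let $(X_0,X_1)$ be their optimal coupling. Then
$$\mathbb E[\mathrm{dist}(X_0)-\mathrm{dist}(X_1)]=2\sigma.$$

Applying the Gaussian distribution function to each coordinate and rescaling gives a bijection from $\mathbb R^T$ to the open cube. It is $(\beta-1)/\sqrt{2\pi}$-Lipschitz and sends $\Gamma$ to $\mu$. Since $\mathrm{KL}(\mu_i\|\mu)=\log2$, the first fact yields
$$\mathsf W_2(\mu_i,\mu)\le(\beta-1)\sqrt{(\log2)/\pi}\le(\beta-1)/2.$$
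Hence $\mathbb E\|X_0-X_1\|_1\le\sqrt T\,\mathsf W_2(\mu_0,\mu_1)\le T\kappa$.

By the second fact and the convexity of the cube, the law of each $X_s$ is at most $2\mu$. Together with (8), this gives $\mathbb E\,m_{X_s}(T\varepsilon)^2\le2R^2$. Now apply (4) to $X_0,X_1$ at level $T\varepsilon$, take expectations and use Cauchy–Schwarz:
$$2\sigma\le\sqrt2R+\Big(\frac{2T\kappa}{T\varepsilon}\cdot2R^2\Big)^{1/2}\le4R\max\{1,\sqrt{\kappa/\varepsilon}\}.$$
This is (5).

**Tightness.** Let $T\ge2$ and $\beta\le2$, so that $\kappa\le1$. Let $v\in\mathbb R^T$ have $\lfloor T/2\rfloor$ entries equal to $1$, as many equal to $-1$, and any remaining entry equal to $0$. Consider the risk set
$$x_0=\frac{1+z}2,\qquad x_t=\frac12+\frac{\kappa z^2-v_tz}4\quad(1\le t\le T),\qquad z\in[-1,1].$$
For $\omega\in\Delta^{T-1}$, the minimizer $z_\omega$ is $\langle\omega,v\rangle/(2\kappa)$ clipped to $[-1,1]$, and $E_\omega\ge\kappa(z-z_\omega)^2/4$. Hence $m_\omega(\varepsilon)\le\min\{1,\sqrt{\varepsilon/\kappa}\}$ for all $\omega$ and $\varepsilon$.

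It remains to bound $\sigma$ from below. Under $\mu$, the sum $\sum_tv_tw_t$ is centered and has variance at least $T(\beta-1)^2/18$, while $\|w\|_1\le2T$. By (6), $|z_\omega|\ge1/(8\sqrt{18})\ge1/34$ with probability at least $3/16$. The law of $z_\omega$ is symmetric, so $\sigma=\frac12\mathbb E|z_\omega|\ge1/400$. ∎

### A.3 Proof of Corollary 1

Since $m_\omega\le1$, we have
$$\frac{m_\omega(\varepsilon)^2}{\varepsilon}\le m_\omega(\varepsilon)^{2-\rho}\,C_\rho(\omega)^\rho\le C_\rho(\omega)^\rho.$$
The middle expression tends to zero as $\varepsilon\downarrow0$ whenever $C_\rho(\omega)<\infty$. Suppose that $\int_0^1C_\rho(\omega_s)^\rho\,ds<\infty$. Dominated convergence in (4) gives $\mathrm{dist}(\omega)\le\mathrm{dist}(\omega')$, and exchanging the endpoints gives equality. This proves the first statement.

For the second, let $\omega,\omega'$ be independent and uniform on $\mathcal W$. Condition on the endpoint with the smaller coefficient in $\omega_s$. Then $\omega_s$ is uniform on a copy of $\mathcal W$ that lies inside $\mathcal W$ and is scaled by a factor of at least $1/2$. Its density relative to the uniform law is therefore at most $2^{T-1}$. So $\mathbb E\int_0^1C_\rho(\omega_s)^\rho\,ds<\infty$, and $\mathrm{dist}(\omega)=\mathrm{dist}(\omega')$ almost surely.

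For the third, take $\varepsilon=\nu\eta$ in (4), and use $m_{\omega_s}(\varepsilon)\le2\eta$ and $\|\omega-\omega'\|_1\le2$. ∎

### A.4 Proof of Corollary 2

Let $\varepsilon=1/(5\sqrt{nT})$. By (5), some $\omega\in\mathcal W_\beta$ satisfies
$$m_\omega(\varepsilon)\ge\frac\sigma2\min\Big\{1,\frac{n^{-1/4}}{\sqrt{5(\beta-1)}}\Big\}.$$
Let $\phi^\circ$ attain the maximum defining $m_\omega(\varepsilon)$.

In the second problem, task $t$ has label $0$ and input $(t,\xi)$, where $\xi$ is a uniform random sign. We use the absolute loss, $\mathcal F=\{\mathrm{id}\}$, and the representations
$$\tilde\phi(t,\xi)=\tfrac14+\tfrac12\mathcal L_t^\star(\phi)+\tfrac14\xi\,\mathbf 1\{\phi=\phi^\circ\}\in[0,1],\qquad\phi\in\Phi.$$
These have the stated risks.

To check the covering exponent, let $P_t$ be the input law of $\mathcal D_t$. For any probability vector $q$ on $\{0,\dots,T\}$, the Lipschitz assumptions give
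$$\sum_tq_t\big(\mathcal L_t^\star(\phi)-\mathcal L_t^\star(\psi)\big)^2\le L_\ell^2L_{\mathcal F}^2\,\|\phi-\psi\|^2_{L^2(\sum_tq_tP_t)}.$$
A cover of $\Phi$ thus yields a cover of the new class at a proportional radius, with one extra ball for $\tilde\phi^\circ$. The exponent $\nu_\Phi$ is preserved.

Let $Z=\sum_{t\ge1}\omega_t\bar\xi_t$, where $\bar\xi_t$ is the mean of the $n$ signs observed in task $t$. Its variance is $\|\omega\|_2^2/n\ge1/(nT)$. By (6) and symmetry, $Z\le-1/(2\sqrt{nT})$ with probability at least $3/32$.

Every representation other than $\tilde\phi^\circ$ has weighted empirical risk at least the population optimum. On the event above, the weighted empirical risk of $\tilde\phi^\circ$ minus that optimum is at most $\varepsilon/2+Z/4<0$. So $\tilde\phi^\circ$ is the unique empirical minimizer. Its target excess risk exceeds the new task distance $\mathrm{dist}(\omega)/2$ by $m_\omega(\varepsilon)/2$. ∎

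### A.5 Proof of Theorem 3

Both upper bounds use the following lemma, proved in Appx. A.5.1.

**Lemma 3 (Realization).** *Let $C>0$. Suppose that $\gamma:\mathcal W_\beta\to[0,C^\rho]^T$ satisfies*
$$(g(\omega')-g(\omega))_+^\rho\le\langle\omega,\gamma(\omega')-\gamma(\omega)\rangle\qquad\text{for all }\omega,\omega'\in\mathcal W_\beta.$$
*Then $C_\rho^*(g)\le C$.*

For both lower bounds, fix a problem with $\mathrm{dist}=g$ and $C_\rho\le C$ on $\mathcal W_\beta$. For each $\omega\in\Delta^{T-1}$, choose a minimizer $x(\omega)$ with $x_0(\omega)=\mathrm{dist}(\omega)$, and put $V(\omega)=\langle\omega,x(\omega)\rangle\in[0,1]$. Then for all $\omega,\omega'\in\Delta^{T-1}$,
$$c(\omega',\omega)\le C^\rho\big(\langle\omega,x(\omega')\rangle-V(\omega)\big).\tag{9}$$

**Part (a), lower bound.** Substitute $\omega'=M_k$ and $\omega=M_{k+1}$ in (9). The martingale property gives
$$\mathbb E\,c(M_k,M_{k+1})\le C^\rho\,\mathbb E[V(M_k)-V(M_{k+1})].$$
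Summing over $k$ yields $\mathcal M_\rho(g)\le C^\rho$.

**Part (a), upper bound.** The construction follows the idea of Pisier's (1975) martingale renorming. Assume $\mathcal M_\rho(g)<\infty$. Let $U(\omega)\in[0,\mathcal M_\rho(g)]$ be the supremum in Definition 2 restricted to martingales with $M_0=\omega$. Fix $\omega'\in\mathcal W_\beta$, and define
$$\hat U(p)=\sup_\pi\ \mathbb E_{\omega\sim\pi}\big[c(\omega',\omega)+U(\omega)\big],$$
where $\pi$ ranges over finitely supported laws on $\Delta^{T-1}$ with mean $p$. This function is bounded and concave, and it dominates $c(\omega',\cdot)+U$.

Taking one step from $\omega'$ according to $\pi$ and then running nearly optimal martingales shows that $\hat U(\omega')\le U(\omega')$. Hence equality holds. Since $\omega'$ lies in the relative interior of the simplex, $\hat U$ has a supporting affine function there, which we write as $\langle\cdot,\gamma(\omega')\rangle$. Thus
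$$\langle\omega',\gamma(\omega')\rangle=U(\omega'),\qquad\langle\omega,\gamma(\omega')\rangle\ge c(\omega',\omega)+U(\omega)\quad\text{for all }\omega\in\Delta^{T-1}.$$
Evaluating the inequality at the vertices gives $\gamma_t(\omega')\ge0$. Since $\omega'_t\ge1/(\beta T)$, the equality then gives $\gamma_t(\omega')\le\beta T\mathcal M_\rho(g)$. For $\omega\in\mathcal W_\beta$ we have $U(\omega)=\langle\omega,\gamma(\omega)\rangle$. So Lemma 3 applies with every $C$ such that $C^\rho>\beta T\mathcal M_\rho(g)$.

**Part (b), lower bound.** Let $a(s)=x_2(s)-x_1(s)\in[-1,1]$. This is a supergradient of the concave function $V(s)$, so $a$ is nonincreasing and $V$ is an antiderivative of $a$. For $s,s'\in J$, inequality (9) becomes
$$(g(s')-g(s))_+^2\le C^2\int_s^{s'}\big(a(u)-a(s')\big)\,du.\tag{10}$$
Using both orders of $s$ and $s'$ gives $|g(s')-g(s)|^2\le C^2|s'-s|\,|a(s')-a(s)|$. By Cauchy–Schwarz, the absolute increments of $g$ over disjoint intervals of total length $l$ sum to at most $C\sqrt{2l}$. So $g$ is absolutely continuous.

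At an interior point $s$ where $g$ and $a$ are both differentiable, the integral in (10) equals $-\frac12a'(s)(s'-s)^2+o((s'-s)^2)$. Letting $s'\to s$ from each side gives $g'(s)^2\le-\frac12C^2a'(s)$. Since $\int_J(-a')\le2$, we obtain $\|g'\|_{L^2(J)}\le C$.

**Part (b), upper bound.** Let $H(u)$ be the supremum of the averages of $|g'|\mathbf 1_J$ over intervals containing $u$. The sharp $L^2$ maximal inequality on the line (Grafakos and Montgomery-Smith, 1997) states that $\|H\|_{L^2(\mathbb R)}\le(1+\sqrt2)\|g'\|_{L^2(J)}$. Following Schervish's (1989) representation of proper losses, set
$$\gamma_1(s)=2\int_0^suH(u)^2\,du,\qquad\gamma_2(s)=2\int_s^1(1-u)H(u)^2\,du.$$
For $u$ between distinct points $s,s'\in J$, we have $H(u)\ge|g(s')-g(s)|/|s'-s|$. Therefore
$$\big\langle(1-s,s),\gamma(s')-\gamma(s)\big\rangle=2\int_s^{s'}(u-s)H(u)^2\,du\ge(g(s')-g(s))^2.$$
Both coordinates of $\gamma$ lie between $0$ and $2\|H\|_{L^2}^2\le(2+\sqrt2)^2\|g'\|_{L^2(J)}^2$. Lemma 3 completes the proof. ∎

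#### A.5.1 Proof of Lemma 3

Let $\mathcal R$ be the closure of
$$\{(g(\omega'),\gamma(\omega')/C^\rho):\omega'\in\mathcal W_\beta\}\cup\{(0,1,\dots,1)\}.$$
By Section 2.1, it is a risk set. Fix $\omega\in\mathcal W_\beta$. Every $x\in\mathcal R$ satisfies
$$(x_0-g(\omega))_+^\rho\le C^\rho\langle\omega,x\rangle-\langle\omega,\gamma(\omega)\rangle.$$
Indeed, this holds by hypothesis on the first set and trivially at the added point, and it passes to the closure.

The right side vanishes at the point $(g(\omega),\gamma(\omega)/C^\rho)$. That point is therefore a minimizer, and the right side equals $C^\rho E_\omega(x)$. It follows that $\mathrm{dist}(\omega)=g(\omega)$ and $C_\rho(\omega)\le C$. ∎
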